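# Aggregating Crowdsourced Binary Ratings on Every Graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the aggregation of binary ratings from users who may be accurate, random, or systematically wrong, when the user–item graph is fixed and arbitrary. We determine the graphs on which aggregation is possible. Let $u(\alpha)$ be the largest fraction of items that an $\alpha$ fraction of the users can leave unrated. For crowds of mean squared reliability at least $\nu$, the minimax item error on every graph lies between constant multiples of $u(\nu)$ and $u(\nu/2-\epsilon)$, up to additive terms that vanish as the graph grows. Neither $\nu$ nor $\nu/2$ can be improved, and a polynomial-time algorithm attains the upper bound. Thus item qualities can be recovered exactly when the graph is a disperser, and expansion is unnecessary. We also give a necessary and sufficient condition for recovering the user reliabilities. These results answer two questions of Dalvi, Dasgupta, Kumar, and Rastogi.

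**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**Keywords**

Crowdsourcing, dispersers, minimax error, semidefinite programming

## 1. INTRODUCTION

A crowdsourcing platform collects several cheap ratings of each item and combines them into one answer. Some users work carefully, some click at random, and some consistently give the wrong answer. The platform must find out who is who from the ratings alone.

The standard model gives each item a quality in $\{-1,1\}$ and each user a reliability in $[-1,1]$. A bipartite assignment graph $G$ records who rates what. The model is well understood when $G$ is complete or random [13, 16, 25, 12]. When users choose their own work, however, the platform has to accept whatever graph results.

Dalvi et al. [7] took up this setting. They showed that the reliabilities can be estimated when $G^tG$ has a large eigenvalue gap, and they gave a graph on which estimation is impossible. They raised two questions. Which graphs allow the reliabilities to be recovered? And when can the item error, which they bounded only for random graphs, be bounded on a fixed graph?

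An eigenvalue gap cannot be the full answer. Extra ratings never make estimation harder, yet they can destroy the gap. They can also defeat the usual algorithms, since a few prolific spammers may supply almost all the data. The right condition should survive the addition of arbitrary edges, and so should the algorithm.

**Main results.** We answer both questions. Let there be $m$ items and $n$ users, and let $u(\alpha)$ be the largest fraction of items that a set of $\alpha n$ users can leave unrated. Let $\mathrm{risk}(G,\nu)$ be the minimax fraction of wrongly labeled items, over crowds of mean squared reliability at least $\nu$. We prove that for every graph and every small $\eta>0$,

$$\frac14\Big(u(\nu)-\frac1m\Big)\;\le\;\mathrm{risk}(G,\nu)\;\le\;K\Big(u\big(\tfrac\nu2-3\eta\big)+\frac1m+e^{-2\eta^2n}\Big),$$

where $K$ depends only on $\eta$. The lower bound expresses an obvious obstacle: an item with no informative rater is lost. The upper bound says that, up to a factor of two in $\nu$, this is the only obstacle. It is linear in $u$, assumes nothing about degrees, has no logarithmic factors, and is attained in polynomial time. The factor of two is necessary.

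The upper bound follows from a guarantee for each individual instance. Our algorithm discards some users, few of whom are reliable. Among the remaining users one can then delete $O(n+H)$ ratings so that the output is exactly right, up to sign, on every connected component. Here $H$ is essentially the classical bound on the number of mistakes made by a vote that knows the reliabilities.

Finally, we characterize the graph sequences on which the reliabilities can be estimated consistently. Any two sets of linearly many users must share an item, and each such set must overlap with itself in a superlinear number of ratings.

## 2. RELATED WORK

The model is the one-coin case of Dawid and Skene [8]. Ghosh et al. [13] and Karger et al. [16] analyzed it on complete and random graphs. For such graphs, later work obtained optimal rates [25, 4], the exact error exponent [12], and the optimality of belief propagation [22]. Berend and Kontorovich [3] analyzed weighted voting with known reliabilities.

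On arbitrary graphs, the closest work after [7] is that of Ma et al. [20]. They fix the users and let the number of items tend to infinity. For a connected co-rating graph, they show that learnability is equivalent to the presence of an odd cycle. They also analyze gradient descent for positive reliabilities, with sample bounds in terms of the signless Laplacian. Our bounds concern finite graphs, allow zero and negative reliabilities, and apply even if no two users share more than one item. Ma and Olshevsky [19] study robust rank-one completion, and Chen et al. [6] give entrywise bounds for arbitrary sampling patterns. Chatterjee [5] characterizes the patterns that permit stable low-rank completion, but his criterion holds only for dense patterns.

Recovering signs from noisy products is also the subject of synchronization and correlation clustering [1, 11]. Guédon and Vershynin [15] used Grothendieck's inequality to analyze semidefinite programs for community detection, and Lemma 5.1 follows their method. Makarychev et al. [21] treat correlation clustering on arbitrary graphs with an additive loss of $O(n\log^3n)$, when every edge is informative. We need a loss of $O(n)$, in a setting where almost all edges may be pure noise.

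We borrow several other ideas. Lemma 5.3 combines the contraction principle [17] with an offset Rademacher process [18]. Removing more bad data than good in each round is the principle of filtering in robust statistics [10]. Our rounding is a variant of hyperplane rounding [14], and Section 5.4 uses minimum-distance and tournament estimators [9]. Dispersers are standard objects in derandomization [23].

## 3. PROBLEM DESCRIPTION

There are $m$ items and $n\ge2$ users. The index $i$ denotes an item, and $j,k$ denote users. The assignment graph has matrix $G\in\{0,1\}^{m\times n}$, and $R_i$ is the set of users who rate item $i$. We also call the edges *ratings*. For a set $S$ of users, $G[S]$ is the subgraph on $S$ and all the items.

### 3.1 Rating generation model

The qualities $q\in\{-1,1\}^m$ and reliabilities $w\in[-1,1]^n$ are fixed and unknown. They may depend on $G$ in any way. For $j\in R_i$ we observe independent variables $U_{ij}\in\{-1,1\}$ with
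$$\mathbb E[U_{ij}]=q_iw_j .$$
We write $\theta_j=|w_j|$, $s_j=\mathrm{sgn}(w_j)$, and $\bar w^2=\frac1n\sum_jw_j^2$, with $\mathrm{sgn}(0)=1$.

### 3.2 Problem definition

The parameters $(q,w)$ and $(-q,-w)$ generate the same data, so we measure errors up to one global sign:
$$\mathrm{error}(\hat q)=\min_{\pi=\pm1}\frac{|\{i:\hat q_i\ne\pi q_i\}|}{m},\qquad \mathrm{error}(\hat w)=\min_{\pi=\pm1}\frac{\|\hat w-\pi w\|^2}{n}.$$
For $\nu\in(0,1]$, define
$$\mathrm{risk}(G,\nu)=\inf_{\hat q}\ \sup_{q,\,w:\ \bar w^2\ge\nu}\mathbb E[\mathrm{error}(\hat q)].$$
The infimum is over all estimators, efficient or not.

For $\alpha\le1$, the *uncovered fraction* is
$$u(\alpha)=\max_{P\subseteq[n],\ |P|\ge\alpha n}\frac{|\{i:R_i\cap P=\emptyset\}|}{m}.$$
It is nonincreasing in $\alpha$ and equals $1$ for $\alpha\le0$. A sequence of graphs is a *disperser sequence* if $u(\alpha)\to0$ for every fixed $\alpha>0$.

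## 4. TECHNIQUES

### 4.1 Background

The algorithms have one parameter $\eta\in(0,1/10]$. Set
$$\sigma=\frac{\eta^4}{512},\quad \gamma=\frac{\eta\sigma}{4},\quad \kappa=\frac{\eta\gamma^2}{4},\quad \delta=\frac{\eta\kappa}{5},\quad \Delta_0=\Big\lceil\frac{64}{\gamma^2\delta}\Big\rceil .$$
A further constant $K_0=K_0(\eta)$ is fixed in Lemma 5.5. User $j$ is *strong* if $\theta_j\ge\eta$ and *weak* if $\theta_j<\gamma$. Some users are neither.

The following notation refers to a current set $S$ of users. Let $d_i=|R_i\cap S|$, and call item $i$ *active* if $d_i\ge\Delta_0$. Let $G_S$ be the graph of ratings by $S$ on active items, and write $i\sim j$ for adjacency in $G_S$. Let $D_j$ be the degree of $j$ in $G_S$, and put $\mathrm{vol}(F)=\sum_{j\in F}D_j$.

A *pair* is a triple $(i,j,k)$ with $j\ne k$ and $j,k\sim i$. For a function $f$ on pairs, define
$$\langle f\rangle=\sum_{i\text{ active}}\frac1{d_i-1}\sum_{j,k\sim i,\ j\ne k}f(i,j,k).$$
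The pairs of item $i$ thus have total weight $d_i$.

We use Grothendieck's inequality in the following form (see [2]). For every real matrix $M$ and all unit vectors $z_j$,
$$\Big|\sum_{j,k}M_{jk}\,z_j\cdot z_k\Big|\le2\max_{x,y\in\{-1,1\}^n}\sum_{j,k}M_{jk}x_jy_k .$$

### 4.2 Algorithms

Since $\mathbb E[U_{ij}U_{ik}]=w_jw_k$, it is natural to look for unit vectors $v_j$ that agree with these products. This works once the weak users contribute only $O(n)$ ratings. Algorithm 1 removes users until that is the case.

The difficulty is that a user may show little agreement with her co-raters for two reasons. She may be unreliable, or her co-raters may be. We separate the cases by checking whether the raters of her items agree with *each other*. If they do, we blame her. Otherwise we spread the blame among them.

> **Input:** $U$, $G$, $\eta$. **Output:** a set $S$ and unit vectors $(v_j)_{j\in S}$.
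>
> Start with $S=[n]$ and a counter at $0$ for each user. Repeat:
>
> 1. By semidefinite programming, find unit vectors that maximize $\langle U_{ij}U_{ik}\,v_j\cdot v_k\rangle$ to within an additive $1$.
> 2. Compute
> $$a_{ij}=\frac1{d_i-1}\sum_{k\sim i,\,k\ne j}U_{ij}U_{ik}\,v_j\cdot v_k,\qquad A_j=\sum_{i\sim j}a_{ij},\qquad B_j=\sum_{i\sim j}\frac1{d_i}\sum_{k\sim i}a_{ik}.$$
> 3. Let $F=\{j\in S:A_j<2\gamma D_j\}$. If $\mathrm{vol}(F)\le K_0n$, stop.
> 4. For each $j\in F$: if $B_j\ge\sigma D_j$, give $j$ blame $D_j$. Otherwise, for each $i\sim j$, give blame $1/d_i$ to every $k\sim i$.
> 5. Raise the counters in proportion to this round's blame until one reaches $1$. Remove from $S$ the users whose counters equal $1$.

**Algorithm 1: Filtering users.**

Algorithm 2 turns the vectors into signs and then votes twice. Let $\varphi(t)=\mathrm{artanh}((1-\eta)t)$. On $[0,1]$ we have $0\le\varphi\le1/\eta$ and $0\le\varphi'\le1/\eta$.

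> **Input:** $U$, $G$, $\eta$, and the output of Algorithm 1. **Output:** $S$, $\hat q$, $\hat w$.
>
> 1. Draw a standard Gaussian vector $g$ and put $x_j=v_j\cdot g$. Repeat, for at most $3n$ draws, until at most $\eta n/4$ users have $|x_j|<\eta/20$ and
> $$\big\langle(x_j-\mathrm{sgn}(v_j\cdot v_k)\,x_k)^2\big\rangle\le8\big\langle1-|v_j\cdot v_k|\big\rangle .$$
> 2. Remove from $S$ the users with $|x_j|<\eta/20$, and recompute $G_S$. Put $\hat s_j=\mathrm{sgn}(x_j)$.
> 3. Put $\tilde q_i=\mathrm{sgn}\big(\sum_{j\sim i}\hat s_jU_{ij}\big)$.
> 4. Let $\hat\theta_j$ be the point of $[0,1]$ nearest to $D_j^{-1}\sum_{i\sim j}\hat s_jU_{ij}\tilde q_i$, or $0$ if $D_j=0$.
> 5. Put $\hat q_i=\mathrm{sgn}\big(\sum_{j\sim i}\hat s_j\varphi(\hat\theta_j)U_{ij}\big)$. Put $\hat w_j=\hat s_j\hat\theta_j$ on $S$ and $\hat w_j=0$ elsewhere.

**Algorithm 2: Rounding and voting.**

Every round of Algorithm 1 but the last removes a user, so the running time is polynomial. To state the guarantee, define
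$$H_i(S)=\prod_{j\in R_i\cap S}\sqrt{1-(1-\eta)^2w_j^2},\qquad H(S)=\sum_{i=1}^mH_i(S).$$
For $\eta=0$, this is the Bhattacharyya bound on the expected number of mistakes of the optimal vote among $S$ when $w$ is known.

**THEOREM 4.1 (EVERY INSTANCE).** *There is a constant $K=K(\eta)$ such that for all $G$, $q$, and $w$, with probability at least $1-e^{-n}$, the output of Algorithm 2 has the following properties.*

*(a) At most $\eta n$ users with $|w_j|\ge\eta$ lie outside $S$.*

*(b) One can delete at most $K(n+H(S))$ edges of $G[S]$ so that each remaining component with an edge has a sign $\pi$ for which $\hat q_i=\pi q_i$ at all its items and $|\hat w_j-\pi w_j|\le\eta$ at all its users.*

**THEOREM 4.2 (ITEM ERROR BOUND).** *There is a constant $K=K(\eta)$ such that for all $G$, $q$, and $w$, with probability at least $1-e^{-n}$,*
$$\mathrm{error}(\hat q)\le K\Big(u\big(\tfrac{\bar w^2}2-3\eta\big)+\frac1m+e^{-2\eta^2n}\Big).$$
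*The same bound holds in expectation. Conversely, $\mathrm{risk}(G,\nu)\ge\frac14\big(u(\nu)-\frac1m\big)$ for every $G$ and $\nu$.*

**COROLLARY 4.3.** *Consider a sequence of graphs with $m,n\to\infty$. Then $\mathrm{risk}(G,\nu)\to0$ for every $\nu\in(0,1]$ if and only if it is a disperser sequence. In that case, uniformly over $q$ and over $w$ with $\bar w^2\ge10\eta$, the algorithms achieve $\mathrm{error}(\hat q)=o(1)$ and $\mathrm{error}(\hat w)\le2\eta$ with probability $1-o(1)$.*

### 4.3 Learning the reliabilities

The reliabilities may be recoverable even when the qualities are not. Call a sequence of graphs with $n\to\infty$ *learnable* if
$$\inf_{\hat w}\ \sup_{q,w}\ \mathbb E[\mathrm{error}(\hat w)]\to0.$$

**THEOREM 4.4 (USER ERROR).** *A sequence is learnable if and only if both of the following hold for every fixed $\alpha\in(0,1]$.*

*(i) For large $n$, any two disjoint sets of at least $\alpha n$ users have an item that is rated from both sets.*

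*(ii) $\displaystyle\min_{|P|\ge\alpha n}\ \frac1n\sum_i\big(|R_i\cap P|-1\big)_+\to\infty$.*

The estimator behind this theorem is not efficient.

## 5. ANALYSIS

We first prove tail bounds that hold for all sets of users at once. This lets the algorithms reuse the same ratings in every round. We then show that filtering spares the strong users, that rounding leaves only $O(n)$ inconsistent ratings, and that voting succeeds on almost all of the rest. A counting argument converts deleted ratings into wrong items.

In Sections 5.1–5.3, the constants in $O(\cdot)$ depend only on $\eta$.

### 5.1 Uniform tail bounds

The noise of a pair is
$$\xi(i,j,k)=s_js_kU_{ij}U_{ik}-\theta_j\theta_k .$$
It has mean zero and lies in an interval of length $2$.

Pairs of the same item are dependent, so we average over matchings. For each active item, choose $\lfloor d_i/2\rfloor$ disjoint ordered pairs of its raters in $S$ uniformly at random. Call the resulting collection $\mathcal M$. Give a pair $e$ of item $i$ the weight $c_e=d_i/\lfloor d_i/2\rfloor\le3$. Then
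$$\langle f\rangle=\mathbb E_{\mathcal M}\sum_{e\in\mathcal M}c_ef(e).\tag{1}$$
For fixed $\mathcal M$, the variables $\xi(e)$, $e\in\mathcal M$, are independent.

**LEMMA 5.1.** *With probability at least $1-e^{-2n}$, the following holds for all $F\subseteq S\subseteq[n]$ and all unit vectors $z_j$. If $f$ is one of the functions $\mathbf 1[j\in F]$, $\mathbf 1[j\in F\text{ or }k\in F]$, and $|R_i\cap F|/d_i$, then*
$$|\langle f\xi\,z_j\cdot z_k\rangle|\le17\sqrt{n\,\mathrm{vol}(F)} .$$

PROOF. Each choice satisfies $0\le f\le1$ and $\langle f\rangle\le2\,\mathrm{vol}(F)$. Fix $x,y\in\{-1,1\}^n$. By (1), Jensen's inequality, and Hoeffding's lemma,
$$\mathbb E\exp\Big(\lambda\langle f\xi x_jy_k\rangle-\tfrac32\lambda^2\langle f\rangle\Big)\le1\qquad\text{for all }\lambda,$$
because $c_e^2f^2\le3c_ef$. Hence $\langle f\xi x_jy_k\rangle>6\sqrt{n\langle f\rangle}$ with probability at most $e^{-6n}$. Take a union bound over the at most $36^n$ choices of $(S,F,f,x,y)$, and apply Grothendieck's inequality. □

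This bound grows with the number of ratings. For pairs without weak users we need a bound of $O(n)$, which we derive from the following form of the contraction principle [17].

**LEMMA 5.2.** *Let $p,t_1,\dots,t_r$ be real functions on a common set, and let $\epsilon_e$ be independent uniform signs. If $h_e$ is $L_e$-Lipschitz and $h_e(0)=0$, then*
$$\mathbb E\sup\exp\Big(p+\sum_e\epsilon_eh_e(t_e)\Big)\le\mathbb E\sup\exp\Big(p+\sum_e\epsilon_eL_et_e\Big).$$

PROOF. Replace one term at a time, conditioning on the other signs and absorbing the other terms into $p$. Given two points with values $(p,t)$ and $(p',t')$, put
$$a=p+h(t),\quad a'=p'-h(t'),\quad b=\max(p+Lt,\,p'+Lt'),\quad b'=\max(p-Lt,\,p'-Lt').$$
Since $|h(t)|\le L|t|$, we have $\max(a,a')\le\max(b,b')$. The Lipschitz property gives $a+a'\le b+b'$. By convexity and monotonicity, these two facts imply $e^a+e^{a'}\le e^b+e^{b'}$. Take the supremum over the two points. □

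**LEMMA 5.3.** *Let $\tau=\gamma^2/2$, and let $f$ indicate that neither user of a pair is weak. With probability at least $1-e^{-2n}$, for all $S$ and all unit vectors $z_j$, the function $\ell=1-z_j\cdot z_k$ satisfies*
$$-\langle f\xi\ell\rangle\le\tau\langle f\ell\rangle+O(n).$$

PROOF. Fix $S$. Let $\Lambda=\sqrt{12/\tau}$ and $h(t)=\frac12\min(t^2,\Lambda^2)$, which is $\Lambda$-Lipschitz. For $x\in\mathbb R^n$ write $\nabla x=x_j-x_k$, and define
$$Z=\sup_{x\in\mathbb R^n}\Big\langle f\cdot\Big(-\xi\,h(\nabla x)-\frac\tau4(\nabla x)^2\Big)\Big\rangle .$$

*From vectors to scalars.* Given unit vectors $z_j$, let $x_j=z_j\cdot g$ for a standard Gaussian $g$. Then $\nabla x$ is Gaussian with variance $2\ell\le4$, so $\mathbb E_g(\nabla x)^4=12\ell^2\le24\ell$. Since $0\le t^2/2-h(t)\le t^4/(8\Lambda^2)$,
$$0\le\ell-\mathbb E_gh(\nabla x)\le\tau\ell/4 .$$
Using $|\xi|\le2$, we obtain
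$$-\langle f\xi\ell\rangle\le-\mathbb E_g\langle f\xi\,h(\nabla x)\rangle+\frac\tau2\langle f\ell\rangle\le Z+\tau\langle f\ell\rangle .$$

*Bounding $Z$.* Let $\lambda=\tau/(48\Lambda^2)$. We claim that $\mathbb Ee^{\lambda Z}\le2^{n/2}$. By (1) and Jensen's inequality, it suffices to prove this with $\langle f\,\cdot\rangle$ replaced by the $c_e$-weighted sum over the pairs with $f=1$ in a fixed $\mathcal M$.

Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality, replacing $-\xi$ by $\xi'-\xi$ can only increase the exponential moment. These differences are independent, symmetric, and bounded by $2$. Conditioning on their absolute values and applying Lemma 5.2 bounds the moment by
$$\mathbb E_\epsilon\exp\Big(\lambda\sup_x\sum_e\Big(2\Lambda c_e\epsilon_e\nabla_ex-\frac\tau4c_e(\nabla_ex)^2\Big)\Big)=\mathbb E_\epsilon\exp\Big(\frac{\|\Pi b\|^2}{12}\Big).$$
Here $b_e=\sqrt{c_e}\,\epsilon_e$, and $\Pi$ is the orthogonal projection onto the space of vectors $(\sqrt{c_e}\,\nabla_ex)_e$. This space has dimension at most $n$. For a standard Gaussian $g'$, the last expectation equals
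$$\mathbb E_{g'}\mathbb E_\epsilon\exp\Big(\frac{b\cdot\Pi g'}{\sqrt6}\Big)\le\mathbb E_{g'}\exp\Big(\frac{\|\Pi g'\|^2}4\Big)\le2^{n/2},$$
where we used $c_e\le3$. This proves the claim.

Markov's inequality and a union bound now give $Z\le4n/\lambda$ for all $S$, except with probability $2^{3n/2}e^{-4n}\le e^{-2n}$. □

### 5.2 Analysis of estimators

From now on we assume the events of Lemmas 5.1 and 5.3.

#### 5.2.1 Algorithm 1: Filtering users

Consider one round. Let $W$ be the set of weak users in $S$, and put
$$z_j=s_jv_j,\qquad \ell=1-z_j\cdot z_k,\qquad \mathcal E=\langle\theta_j\theta_k\ell\rangle .$$
Then $U_{ij}U_{ik}\,v_j\cdot v_k=(\theta_j\theta_k+\xi)(1-\ell)$.

Let $A_j^*$ and $B_j^*$ be the values of $A_j$ and $B_j$ when this product is replaced by $\theta_j\theta_k$. For any $Q\subseteq S$, Lemma 5.1 with $f=\mathbf 1[j\in Q]$ gives
$$-\mathcal E-17\sqrt{n\,\mathrm{vol}(Q)}\ \le\ \sum_{j\in Q}(A_j-A_j^*)\ \le\ 17\sqrt{n\,\mathrm{vol}(Q)} .\tag{2}$$
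Taking $f=|R_i\cap Q|/d_i$ gives the same bounds for $B_j-B_j^*$.

**LEMMA 5.4.** *In every round,*
$$\mathrm{vol}(W)\le\mathrm{vol}(F)+O(n)\qquad\text{and}\qquad\mathcal E=O\big(n+\sqrt{n\,\mathrm{vol}(F)}\big).$$
*The implied constants do not depend on $K_0$.*

PROOF. A user in $W\setminus F$ has $A_j\ge2\gamma D_j$ and $A_j^*\le\gamma D_j$. The upper bound in (2) therefore gives $\mathrm{vol}(W\setminus F)\le17^2n/\gamma^2$.

Taking $v_j$ to be $s_j$ times a fixed unit vector is feasible and gives $\ell=0$. Hence the computed solution satisfies $\langle(\theta_j\theta_k+\xi)\ell\rangle\le1$, that is, $\mathcal E\le1-\langle\xi\ell\rangle$.

On pairs without a weak user, $\theta_j\theta_k\ge2\tau$. By Lemma 5.3, these pairs contribute at most $\mathcal E/2+O(n)$ to $-\langle\xi\ell\rangle$. The other pairs contribute at most $34\sqrt{n\,\mathrm{vol}(W)}$, by Lemma 5.1 applied once to the $z_j$ and once to identical vectors. Rearranging proves the lemma. □

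**LEMMA 5.5.** *If $K_0$ is large enough, the strong users receive at most an $\eta/4$ fraction of the blame in every round. Consequently, Algorithm 1 removes at most $\eta n/4$ strong users.*

PROOF. The total blame is $V=\mathrm{vol}(F)>K_0n$. Let $\zeta=\eta^2\sigma/32$. By Lemma 5.4 we can fix $K_0$ so that $\mathcal E+17\sqrt{nV}\le\zeta V$. Then the errors in (2) are at most $\zeta V$ for every $Q\subseteq F$.

Let $\beta_i$ be the average of $\theta_j\theta_k$ over the pairs of item $i$. Let $\mu_{ij}$ be the average of $\theta_k$ over $k\sim i$ with $k\ne j$. Then
$$A_j^*=\theta_j\sum_{i\sim j}\mu_{ij},\qquad B_j^*=\sum_{i\sim j}\beta_i .$$
Separating the pairs that contain $j$ gives
$$d_i(d_i-1)\beta_i\le\big(2+(d_i-2)\big)\sum_{k\sim i,\,k\ne j}\theta_k ,$$
so $\beta_i\le\mu_{ij}$. Hence $A_j^*\ge\eta B_j^*$ for every strong user.

*Direct blame.* Let $Q$ be the set of strong users $j\in F$ with $B_j\ge\sigma D_j$. Then
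$$2\gamma\,\mathrm{vol}(Q)\ \ge\ \sum_{j\in Q}A_j\ \ge\ \eta\sum_{j\in Q}B_j^*-\zeta V\ \ge\ \eta\sigma\,\mathrm{vol}(Q)-2\zeta V .$$
Since $2\gamma=\eta\sigma/2$, we get $\mathrm{vol}(Q)\le\eta V/8$.

*Shared blame.* Let $F'=\{j\in F:B_j<\sigma D_j\}$. Then
$$\sum_{j\in F'}\sum_{i\sim j}\beta_i=\sum_{j\in F'}B_j^*\le(\sigma+\zeta)V\le2\sigma V .$$
Let $p_i$ be the fraction of strong users among the $k\sim i$. Counting pairs of strong users gives $\beta_i\ge\eta^2(p_i-1/d_i)_+^2$, so $p_i\le1/\Delta_0+\sqrt{\beta_i}/\eta$. By Cauchy–Schwarz, the shared blame that falls on strong users is
$$\sum_{j\in F'}\sum_{i\sim j}p_i\le\Big(\frac1{\Delta_0}+\frac{\sqrt{2\sigma}}\eta\Big)V\le\frac{\eta V}8 .$$

This proves the first claim. The counters sum to at most $n$ at the end, so those of the strong users sum to at most $\eta n/4$. Every removed user has counter $1$. □

When Algorithm 1 stops, $\mathrm{vol}(F)\le K_0n$. Lemma 5.4 then gives
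$$\mathrm{vol}(W)=O(n),\qquad\langle\ell\rangle\le\mathcal E/\gamma^2+4\,\mathrm{vol}(W)=O(n).\tag{3}$$

#### 5.2.2 Algorithm 2: Rounding and voting

For a user who survives Step 2, define the *orientation* $\pi_j=\hat s_js_j$. For an item that is active after Step 2, let $\pi_i$ be a majority orientation of its surviving raters. Call a rating $(i,j)$ of the final graph $G_S$ *faulty* if $j$ is weak or $\pi_j\ne\pi_i$.

**LEMMA 5.6.** *Step 1 finds an acceptable $g$ with probability at least $1-e^{-2n}$. If it does, there are $O(n)$ faulty ratings.*

PROOF. We have $\Pr[|x_j|<\eta/20]\le\eta/25$ and
$$\mathbb E\big(x_j-\mathrm{sgn}(v_j\cdot v_k)x_k\big)^2=2(1-|v_j\cdot v_k|).$$
By Markov's inequality, a draw fails with probability at most $4/25+1/4<1/2$. All $3n$ draws fail with probability at most $8^{-n}$.

In the rest of this proof, $\langle\cdot\rangle$ refers to the set returned by Algorithm 1. Put $y_j=s_jx_j$. A pair with $\ell<1$ has $\mathrm{sgn}(v_j\cdot v_k)=s_js_k$. So every pair satisfies
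$$\min\big(1,(y_j-y_k)^2\big)\le\big(x_j-\mathrm{sgn}(v_j\cdot v_k)x_k\big)^2+\ell .$$
Since $1-|v_j\cdot v_k|\le\ell$, acceptance and (3) give
$$\big\langle\min(1,(y_j-y_k)^2)\big\rangle\le9\langle\ell\rangle=O(n).\tag{4}$$

Suppose item $i$ has $r_i^+$ and $r_i^-$ surviving raters of the two orientations. These have $y_j\ge\eta/20$ and $y_j\le-\eta/20$, respectively. For every rater $k$, whether or not she survives Step 2, $y_k$ is at distance at least $\eta/20$ from all members of one of the two groups. So item $i$ contributes at least $(\eta/20)^2\min(r_i^+,r_i^-)$ to (4).

Thus $O(n)$ ratings have $\pi_j\ne\pi_i$. By (3), $O(n)$ ratings come from weak users. □

Let $X_{ij}=q_is_jU_{ij}$. These are independent signs with means $\theta_j$. Relative to a set $S$, call an active item $i$

- *atypical* if $\sum_{j\sim i}(X_{ij}-\theta_j)<-\gamma d_i/2$;
- *unlucky* if at most $\delta d_i$ of the users $j\sim i$ are weak, and yet $Y_i:=\sum_{j\sim i}\varphi(\theta_j)X_{ij}\le\kappa d_i$.

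**LEMMA 5.7.** *With probability at least $1-3e^{-2n}$, for all $F\subseteq S\subseteq[n]$:*

*(a) $\big|\sum_{j\in F}\sum_{i\sim j}(X_{ij}-\theta_j)\big|\le3\sqrt{n\,\mathrm{vol}(F)}$;*

*(b) $\sum_{i\text{ atypical}}|R_i\cap F|\le\frac\delta4\mathrm{vol}(F)+O(n)$;*

*(c) $\sum_{i\text{ unlucky}}d_i\le(H(S)+3n)/\kappa$.*

PROOF. Part (a) follows from Hoeffding's inequality and a union bound over the $3^n$ choices of $(S,F)$.

For (b), let $\lambda=\gamma^2/16$ and $r=|R_i\cap F|$. Item $i$ is atypical with probability at most $e^{-2\lambda d_i}$. By convexity, $e^{\lambda r}-1\le(r/d_i)e^{\lambda d_i}$. Hence
$$\mathbb E\exp\big(\lambda r\,\mathbf 1[i\text{ atypical}]\big)\le1+r/\Delta_0\le e^{\lambda\delta r/4}.$$
Items are independent, so the sum in (b) exceeds $\frac\delta4\mathrm{vol}(F)+4n/\lambda$ with probability at most $e^{-4n}$. Take a union bound.

For (c), write $\theta=\theta_j$ and $t=(1-\eta)\theta$. Then
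$$\mathbb Ee^{-\varphi(\theta)X_{ij}}=\frac{1-\theta t}{\sqrt{1-t^2}}\le\sqrt{1-t^2}\,\big(1-\eta(1-\eta)\theta^2\big).$$
If at most $\delta d_i$ of the users $j\sim i$ are weak, then $\eta(1-\eta)\sum_{j\sim i}\theta_j^2\ge2\kappa d_i$, and so $\mathbb Ee^{-Y_i}\le H_i(S)e^{-2\kappa d_i}$. Thus $i$ is unlucky with probability at most $H_i(S)e^{-\kappa d_i}$, and
$$\mathbb E\exp\Big(\kappa\sum_{i\text{ unlucky}}d_i\Big)\le\prod_i\big(1+H_i(S)\big)\le e^{H(S)}.$$
Apply Markov's inequality and a union bound over $S$. □

PROOF OF THEOREM 4.1. The events above hold together with probability at least $1-6e^{-2n}\ge1-e^{-n}$. Part (a) follows from Lemma 5.5 and the acceptance rule in Step 1. For (b), let $S$ be the final set.

*The first vote.* Call an active item *dirty* if more than $\delta d_i$ of its ratings are faulty. By Lemma 5.6, dirty items carry $O(n)$ ratings. A rating that is not faulty satisfies $\pi_iq_i\hat s_jU_{ij}=X_{ij}$. So an active item that is neither dirty nor atypical satisfies
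$$\pi_iq_i\sum_{j\sim i}\hat s_jU_{ij}\ge\sum_{j\sim i}X_{ij}-2\delta d_i\ge\Big((1-\delta)\gamma-\frac\gamma2-2\delta\Big)d_i>0 .$$
For such an item, $\tilde q_i=\pi_iq_i$.

*The reliabilities.* It follows that $\hat s_jU_{ij}\tilde q_i=X_{ij}$, except on $O(n)$ ratings and on the ratings of atypical items. Let $Q$ be the set of users with $D_j>0$ and $\hat\theta_j>\theta_j+2\delta$. Their averages before projection onto $[0,1]$ also exceed $\theta_j+2\delta$. By Lemma 5.7(a) and (b),
$$2\delta\,\mathrm{vol}(Q)\le3\sqrt{n\,\mathrm{vol}(Q)}+\frac\delta2\mathrm{vol}(Q)+O(n),$$
so $\mathrm{vol}(Q)=O(n)$. The same argument applies to users with $\hat\theta_j<\theta_j-2\delta$. Call a user *misjudged* if $|\hat\theta_j-\theta_j|>2\delta$. Misjudged users thus carry $O(n)$ ratings of $G_S$.

*The second vote.* Call an active item *spoiled* if it is dirty, is unlucky, or has more than $\delta d_i$ misjudged raters. By the above and Lemma 5.7(c), spoiled items carry $O(n+H(S))$ ratings.

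Every other active item has $Y_i>\kappa d_i$. Compare $Y_i$ with $\pi_iq_i\sum_{j\sim i}\hat s_j\varphi(\hat\theta_j)U_{ij}$. Correcting the signs of the faulty ratings changes the latter by at most $2\delta d_i/\eta$. Replacing $\hat\theta_j$ by $\theta_j$ changes it by at most $\delta d_i/\eta$ for the misjudged users and $2\delta d_i/\eta$ for the rest. The total is $5\delta d_i/\eta=\kappa d_i$, so $\hat q_i=\pi_iq_i$.

*The deleted edges.* An inactive item has fewer than $\Delta_0$ ratings from $S$, and so $H_i(S)\ge\eta^{\Delta_0/2}$. Inactive items therefore carry $O(H(S))$ edges of $G[S]$. Delete these edges, the faulty ratings, and all ratings of spoiled items and misjudged users. This removes $O(n+H(S))$ edges.

Every remaining edge $(i,j)$ has $\pi_i=\pi_j$, $\hat q_i=\pi_iq_i$, and $|\hat w_j-\pi_jw_j|=|\hat\theta_j-\theta_j|\le\eta$. The orientation is therefore constant on each component, which proves (b). □

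### 5.3 From deleted ratings to item error

Let $e(P,T)$ be the number of edges of $G$ between a set $P$ of users and a set $T$ of items.

**LEMMA 5.8.** *Let $\alpha,\beta>0$ and $b=u(\alpha)m+1$. If $|P|\ge(\alpha+\beta)n$, then for every $T$,*
$$e(P,T)\ge\max\big\{|T|-b,\ \lfloor|T|/b\rfloor\,\beta n\big\}.$$

PROOF. The set $P$ leaves fewer than $b$ items unrated, which gives the first bound. For any $b$ items, fewer than $\alpha n$ users rate none of them. So at least $\beta n$ users of $P$ rate one of them. Apply this to $\lfloor|T|/b\rfloor$ disjoint subsets of $T$. □

PROOF OF THEOREM 4.2. *Upper bound.* Let $\alpha=\bar w^2/2-3\eta$. If $\alpha\le0$ there is nothing to prove. Assume the conclusions of Theorem 4.1. By part (a),
$$|S|\ge\sum_{j\in S}w_j^2\ge(\bar w^2-2\eta)n .$$

We first bound $H(S)$. Select each $j\in S$ independently with probability $p_j=(1-\eta)^2w_j^2/2$. Since $\sqrt{1-2p_j}\le1-p_j$, the quantity $H(S)$ is at most the expected number of items with no selected rater. The expected number of selected users is at least $(\alpha+\eta)n$. By Hoeffding's inequality, fewer than $\alpha n$ are selected with probability at most $e^{-2\eta^2n}$. Hence
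$$H(S)\le m\big(u(\alpha)+e^{-2\eta^2n}\big).\tag{5}$$

Color item $i$ with $\hat q_iq_i$. Color each user of $S$ with the sign of her component, or arbitrarily if she is isolated. Let $P$ be the larger color class of users, so that $|P|\ge(\alpha+2\eta)n$. Let $T$ be the set of items of the other color. Then $\mathrm{error}(\hat q)\le|T|/m$. Every edge between $P$ and $T$ was deleted, so
$$e(P,T)=O(n+H(S)).$$

Apply Lemma 5.8 with $\beta=2\eta$. If $H(S)\ge n$, its first bound gives $|T|\le b+O(H(S))$. Otherwise its second bound gives $|T|=O(b)$. Together with (5), this proves the bound on $\mathrm{error}(\hat q)$. The bound in expectation follows because $e^{-n}\le e^{-2\eta^2n}$.

*Lower bound.* Let $P$ be a set of at least $\nu n$ users that leaves $t=u(\nu)m$ items unrated. Take $w=\mathbf 1_P$ and a uniformly random $q$. The qualities of those $t$ items are independent of $U$. So the number $N$ of them that an estimator labels correctly is binomial with parameters $t$ and $1/2$. Hence
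$$m\,\mathbb E[\mathrm{error}(\hat q)]\ge\mathbb E\min(N,t-N)\ge\frac{t-\sqrt t}2\ge\frac{t-1}4 .\qquad\square$$

PROOF OF COROLLARY 4.3. The equivalence follows from Theorem 4.2 with $\eta=\nu/10$, and the claim about $\hat q$ follows from the same theorem.

For $\hat w$, the preceding proof gives $H(S)=o(m)$ and $|T|=o(m)$. Let $Q$ be the set of users in $S$ with no remaining edge to an item outside $T$. Then $e(Q,[m]\setminus T)=O(n)+o(m)$. If $|Q|\ge2\beta n$ for a fixed $\beta>0$, Lemma 5.8 with $\alpha=\beta$ would make this quantity both at least $m-o(m)$ and $\omega(n)$. That is impossible, so $|Q|=o(n)$.

The users of $S\setminus Q$ satisfy $|\hat w_j-\pi w_j|\le\eta$ for one common sign $\pi$. So do the users outside $S$, apart from at most $\eta n$ of them, each of whom has error at most $1$. Thus $\mathrm{error}(\hat w)\le\eta+\eta^2+o(1)$. □

### 5.4 Analysis of learnability

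We prove the two directions of Theorem 4.4 separately.

**LEMMA 5.9.** *A learnable sequence satisfies (i) and (ii).*

PROOF. Suppose (i) fails along a subsequence, for sets $P$ and $Q$. The vectors $\mathbf 1_P+\mathbf 1_Q$ and $\mathbf 1_P-\mathbf 1_Q$ generate the same data if we also negate the qualities of the items rated by $Q$. Their squared distance up to sign is at least $4\alpha n$. So every estimator has expected error at least $\alpha$ for one of them.

Suppose (ii) fails. Along a subsequence there are sets $P$ with $|P|\ge\alpha n$ and $\sum_i(|R_i\cap P|-1)_+\le Ln$, for a constant $L\ge1$. Call an item *shared* if it has at least two raters in $P$. Shared items carry at most $2Ln$ ratings from $P$. So at least half the users of $P$ rate at most $4L/\alpha$ shared items.

Take $q$ uniformly random. Take the $w_j$ independent and uniform on $\{1/3,2/3\}$ for $j\in P$, and zero elsewhere. All ratings other than those by $P$ on shared items are then independent noise. Even if the qualities of the shared items are revealed, each of the users above has posterior variance bounded below in terms of $L/\alpha$. Since $\mathrm{error}(\hat w)\ge\frac1n\sum_j(|\hat w_j|-w_j)^2$, the expected error does not tend to zero. □

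**LEMMA 5.10.** *A sequence satisfying (i) and (ii) is learnable.*

PROOF. Fix $\epsilon\in(0,1/4)$. Let $\beta\le\epsilon$ be a small positive constant to be chosen, and put $\zeta=\beta^2/5$ and $L=\lceil4/\zeta^2\rceil$. We use (ii) to reduce the possibilities to a small family, and (i) to choose among them.

*Candidates.* By (ii), for large $n$, every set $P$ of at least $\beta n$ users admits $Ln$ triples $(i,j,k)$ with distinct $j,k\in R_i\cap P$ that use each rating at most once. Fix such a collection for each $P$. For $t\in\{-1,1\}^P$ and $x\in[-1,1]^n$, let $\Phi_{P,t}(x)$ be the average of $t_jt_kx_jx_k$ over the collection. Let $\hat\Phi_{P,t}$ be the average of $t_jt_kU_{ij}U_{ik}$.

Call $x$ a *candidate* if $|\Phi_{P,t}(x)-\hat\Phi_{P,t}|\le\zeta$ for all $P$ and $t$. There are at most $3^n$ constraints. By Hoeffding's inequality, $w$ is a candidate with probability $1-o(1)$. In that case every candidate belongs to the nonrandom set
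$$\mathcal C=\{x\in[-1,1]^n:\ |\Phi_{P,t}(x)-\Phi_{P,t}(w)|\le2\zeta\text{ for all }P,t\}.$$

*Magnitudes.* Let $x\in\mathcal C$ and $P=\{j:|x_j|\ge\theta_j+\beta\}$. If $|P|\ge\beta n$, then $t=\mathrm{sgn}(x)$ gives $\Phi_{P,t}(x)-\Phi_{P,t}(w)\ge\beta^2>2\zeta$, a contradiction. The same holds with $x$ and $w$ exchanged. So
$$\big||x_j|-\theta_j\big|<\beta\quad\text{for all but at most }2\beta n\text{ users.}\tag{6}$$

*Signs.* Let $J=\{j:\theta_j\ge\epsilon\}$. Suppose the vectors of $\mathcal C$ realize every sign pattern on some $P\subseteq J$ with $|P|\ge\beta n$. By averaging, some $t$ has $t_jt_k\ne s_js_k$ on at least half the triples for $P$. Take $x\in\mathcal C$ with signs $t$ on $P$. Then
$$\Phi_{P,t}(x)\ge\Phi_{P,s}(x),\qquad\Phi_{P,t}(w)\le\Phi_{P,s}(w)-\epsilon^2 .$$
This forces $\epsilon^2\le4\zeta$, which is false.

Sauer's lemma [24] says that a family of sign patterns on at most $n$ coordinates that shatters no set of size at least $\beta n$ has at most $(e/\beta)^{\beta n}$ members. So $\mathcal C$ has at most that many sign patterns on $J$.

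*Rounding.* Draw $r$ uniformly from $[\epsilon,2\epsilon]$, independently of $U$, and put $x_j^\circ=\mathrm{sgn}(x_j)\mathbf 1[|x_j|\ge r]$. By Markov's inequality, with probability at least $1-2\sqrt\beta/\epsilon$, at most $\sqrt\beta\,n$ users have $|\theta_j-r|\le\beta$. Fix such an $r$.

By (6), for every $x\in\mathcal C$ the supports of $x^\circ$ and $w^\circ$ differ in at most $3\sqrt\beta\,n$ places. The vector $x^\circ$ is determined by those places, its values there, and the signs of $x$ on $J$. Hence
$$|\{x^\circ:x\in\mathcal C\}|\le e^{\psi(\beta)n},$$
where $\psi(\beta)\to0$ as $\beta\to0$. We choose $\beta$ so that $\psi(\beta)\le\epsilon^5/4$ and $2\sqrt\beta\le\epsilon^2$.

*Selection.* Call $x$ and $y$ *rivals* if the sets $P=\{j:x_j^\circ y_j^\circ=1\}$ and $Q=\{j:x_j^\circ y_j^\circ=-1\}$ both have size at least $2\epsilon n$. By (i), we can greedily choose $\lceil\epsilon n\rceil$ triples $(i,j,k)$ with $j\in R_i\cap P$, $k\in R_i\cap Q$, and all users distinct. Make this choice depend only on $(P,Q)$. Say that $x$ *beats* $y$ if
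$$\sum x_j^\circ x_k^\circ U_{ij}U_{ik}>0,$$
where the sum is over these triples. The sum for $y$ is its negative, so two rivals cannot beat each other.

For $x=w$, the terms are independent signs with means at least $\epsilon^2$. So $w$ fails to beat a given rival with probability at most $e^{-\epsilon^5n/2}$. The outcome depends on the rival $y$ only through $y^\circ$. By a union bound, $w$ beats all its rivals in $\mathcal C$ with probability $1-o(1)$.

Output any candidate $x$ that beats all rival candidates, or $0$ if there is none. With probability at least $1-\epsilon-o(1)$, the vector $w$ qualifies, and so the output is not a rival of $w$. After a global sign change, $x_j^\circ w_j^\circ=-1$ for fewer than $2\epsilon n$ users. Apart from these users and the exceptions in (6), we have $|x_j-w_j|\le5\epsilon$. Thus
$$\mathrm{error}(x)\le16\epsilon+25\epsilon^2 .$$
The error never exceeds $4$ and $\epsilon$ was arbitrary, so the sequence is learnable. □

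## 6. EXAMPLES

### 6.1 The factor of two

The first example adapts a construction of [7]. Let $P$ and $Q$ be disjoint sets of $\nu n/2$ users each. The users of $P$ rate the first half of the items, those of $Q$ rate the second half, and all others rate everything. Then $u(\alpha)=0$ for every $\alpha>\nu/2$. If only $P\cup Q$ is informative, however, the relative sign of the two halves cannot be determined. So $\mathrm{risk}(G,\nu)\ge1/4$, and $\nu/2$ cannot be increased in the upper bound.

In the other direction, fix $\alpha<\nu$. Let $\alpha n$ users rate nothing and the others rate everything. Then $u(\alpha)=1$. Theorem 4.2, applied to the complete part, gives $\mathrm{risk}(G,\nu)\to0$. So $\nu$ cannot be decreased in the lower bound.

### 6.2 Expanders

Suppose every user rates $D$ items and every item has $\Delta$ raters. Let $\mu_1\ge\mu_2$ be the top eigenvalues of $G^tG$. The expander mixing lemma gives $u(\alpha)\le\mu_2/(\alpha\mu_1)$. Theorem 4.2 therefore bounds the item error on every fixed regular expander.

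On the other hand, any $\lfloor(1-\nu)m/D\rfloor$ items have at most $(1-\nu)n$ raters in total. So $u(\nu)\ge(1-\nu)/D-1/m$. For $\nu<1$ and large $m$, the rate $e^{-\Omega(\Delta)}$ known for random graphs can thus hold on a fixed graph, for all crowds with $\bar w^2\ge\nu$, only if $D$ is exponential in $\Delta$.

### 6.3 Dispersers without expansion

Identify both the users and the items with $\{0,1\}^r$. Let a user rate every item within Hamming distance $r^{2/3}$. Suppose a set of users and a set of items have no edge between them. McDiarmid's inequality, applied to the distance from the first set, shows that one of the two has density at most $e^{-r^{1/3}/2}$. This is therefore a disperser sequence, and our algorithms have vanishing item error on it.

Two users with a common item differ in at most $2r^{2/3}$ coordinates. So under *any* weighting of the co-rating pairs, some coordinate splits the users into equal halves while cutting at most a $2r^{-1/3}$ fraction of the weight. In particular $\mu_2/\mu_1\to1$, and no reweighting removes the sparse cut.

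### 6.4 Reliabilities without qualities

Give every two users one item that nobody else rates. Conditions (i) and (ii) hold, so the reliabilities are learnable. The qualities are not, since $u(\alpha)\to(1-\alpha)^2$.

Neither condition implies the other. A single item rated by everyone satisfies only (i). Two disjoint complete bipartite graphs of equal and growing size satisfy only (ii).

## 7. CONCLUSIONS

We determined which assignment graphs allow binary ratings to be aggregated. The minimax item error is governed by the fraction of items that a set of users can leave unrated, and a polynomial-time algorithm achieves the upper bound on every graph. Two overlap conditions characterize when the reliabilities can be learned.

Our constants are large: the proof gives a $K$ that is exponential in a power of $1/\eta$. The results therefore concern crowds of constant average reliability, and we make no claim about practical performance. Finding the best dependence on $\eta$ is open. It is also open whether the reliabilities can be estimated in polynomial time on every learnable sequence.

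## 8. REFERENCES

[1] E. Abbe, A. S. Bandeira, A. Bracher, and A. Singer. Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. *IEEE Trans. Network Science and Engineering*, 2014.

[2] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Computing*, 2006.

[3] D. Berend and A. Kontorovich. Consistency of weighted majority votes. In *Proc. NIPS*, 2014.

[4] T. Bonald and R. Combes. A minimax optimal algorithm for crowdsourcing. In *Proc. NIPS*, 2017.

[5] S. Chatterjee. A deterministic theory of low rank matrix completion. *IEEE Trans. Information Theory*, 2020.

[6] Y. Chen, X. Xi, and C. L. Yu. Entry-specific matrix estimation under arbitrary sampling patterns through the lens of network flows. arXiv:2409.03980, 2024.

[7] N. Dalvi, A. Dasgupta, R. Kumar, and V. Rastogi. Aggregating crowdsourced binary ratings. In *Proc. WWW*, 2013.

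[8] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

[9] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[10] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *Proc. FOCS*, 2016.

[11] Y. Fei and Y. Chen. Achieving the Bayes error rate in synchronization and block models by SDP, robustly. *IEEE Trans. Information Theory*, 2020.

[12] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *Proc. ICML*, 2016.

[13] A. Ghosh, S. Kale, and R. P. McAfee. Who moderates the moderators? Crowdsourcing abuse detection in user-generated content. In *Proc. EC*, 2011.

[14] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.

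[15] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 2016.

[16] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[18] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Proc. COLT*, 2015.

[19] Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In *Proc. NeurIPS*, 2020.

[20] Y. Ma, A. Olshevsky, V. Saligrama, and C. Szepesvári. Gradient descent for sparse rank-one matrix completion for crowd-sourced aggregation of sparsely interacting workers. arXiv:1904.11608, 2019.

[21] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Correlation clustering with noisy partial information. In *Proc. COLT*, 2015.

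[22] J. Ok, S. Oh, J. Shin, and Y. Yi. Optimal inference in crowdsourced classification via belief propagation. arXiv:1602.03619, 2016.

[23] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Mathematics*, 2000.

[24] N. Sauer. On the density of families of sets. *J. Combinatorial Theory, Series A*, 1972.

[25] Y. Zhang, X. Chen, D. Zhou, and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *JMLR*, 2016.
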